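\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,adjustbox}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\kb}[2]{\lvert #1\rangle\!\langle #2\rvert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\TD}{\mathrm{T}}

\title{Quantum Sample-to-Query Lifting Beyond the Square Root:\\ Small Bias, Small Success Probability, and Small Error}
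\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum sample-to-query lifting, introduced by Wang and Zhang and extended to state-preparation oracles by Tang, Wright, and Zhandry, turns a lower bound of $n$ samples into a lower bound of $\Omega(\sqrt n)$ queries. We strengthen the conclusion to $\Omega(\min\{n,\sqrt{kn}\})$ when $n$ samples cannot achieve bias $e^{-k}$. The earlier theorem is the case of constant $k$, and for $k\geq n$ only a constant factor is lost. We prove the same trade-off for search problems with exponentially small success probability, and for testers with exponentially small error that tolerate a small perturbation of the input. The latter answers a question of Chen, Wang, and Zhang. All three trade-offs are optimal up to constant factors.

As applications, estimating the von Neumann entropy or the trace distance in dimension $d$ requires $\Omega(d/\log^{3/2}d)$ queries, which exceeds the square root of their sample complexity. Estimating the trace distance to precision $\varepsilon$ with failure probability $\delta\geq e^{-d^2}$ requires $\widetilde\Omega(d\sqrt{\log(1/\delta)}/\varepsilon)$ queries.
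\end{abstract}

\tableofcontents

\section{Introduction}

A quantum algorithm that queries a description of a state $\rho$ can be imitated by an algorithm that only receives copies of $\rho$. Wang and Zhang \cite{WZ25} made this into a method for proving query lower bounds, called quantum sample-to-query lifting. Tang, Wright, and Zhandry \cite{TWZ25} extended it to the following input model, and Chen, Wang, and Zhang \cite{CWZ25} used the extension to obtain a long list of bounds in property testing.

\begin{definition}[Purified quantum query access]
An oracle for a state $\rho$ on $\mathsf A=\mathbb C^d$ is a unitary $U$ on $\mathsf{AB}$ with $\tr_{\mathsf B}(U\kb00U^\dag)=\rho$. A query is one use of $U$ or $U^\dag$, possibly controlled. An algorithm must meet its guarantee for every oracle for $\rho$.
\end{definition}

As in \cite{TWZ25}, the purifying register must not be too small. Our lower bounds hold for every fixed $\dim\mathsf B\geq d+1$.

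A promise problem $\cP=(\cP^{\rm yes},\cP^{\rm no})$ consists of two disjoint sets of states. A search problem $\cR$ assigns a set of valid classical outputs to each promised state. We write $\sS_\delta$ and $\sQ_\delta$ for the least number of samples and of queries that achieve error probability at most $\delta$ on every promised state, and we omit the subscript when $\delta=1/3$. The main theorem of \cite{CWZ25} reads as follows.

\begin{theorem}[{\cite[Theorem 1.5]{TWZ25}, \cite[Theorem 1.1]{CWZ25}}]\label{thm:old}
Every promise problem satisfies $\sQ(\cP)=\Omega(\sqrt{\sS(\cP)})$.
\end{theorem}

Amplitude estimation shows that no larger function of $\sS(\cP)$ alone is possible. However, a sample lower bound often shows that the bias of every test is very small, and Theorem~\ref{thm:old} makes no use of this. Our first result converts small bias into a larger bounded-error query lower bound.

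\begin{theorem}[Lifting from small bias]\label{thm:bias}
Let $\cP$ be a promise problem, let $n\geq1$ be an integer, and let $k\geq2$. If $\sS_{1/2-e^{-k}}(\cP)>n$, then
\[
\sQ(\cP)=\Omega\bigl(\min\{n,\sqrt{kn}\}\bigr).
\]
\end{theorem}

Taking $k=2$ recovers Theorem~\ref{thm:old}. There are problems for which Theorem~\ref{thm:bias} gives a tight bound $\Omega(n)$, while $\sqrt{\sS(\cP)}=O(\sqrt{n\log n})$; see Proposition~\ref{prop:opt}. For search problems, the success probability takes the place of the bias.

\begin{theorem}[Lifting for small success probability]\label{thm:search}
Let $\cR$ be a search problem, let $n\geq1$ be an integer, and let $k\geq2$. If $\sS_{1-e^{-2k}}(\cR)>n$, then
\[
\sQ_{1-e^{-k}}(\cR)=\Omega\bigl(\min\{n,\sqrt{kn}\}\bigr).
\]
\end{theorem}

The first open question of \cite{CWZ25} asks whether lifting can handle very small error probabilities. Some hypothesis is needed here. Exact amplitude amplification gives a problem for which $\sQ_0(\cP)$ is finite although $\sS_\delta(\cP)\to\infty$ as $\delta\to0$.

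Our hypothesis is that the query algorithm tolerates a small perturbation of its input. Let $d_{\rm B}(\rho,\sigma)=\sqrt{2-2\mathrm F(\rho,\sigma)}$ be the Bures distance, where $\mathrm F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. It is at least the trace distance $\TD(\rho,\sigma)$. Let $\cP^\eta$ be obtained from $\cP$ by enlarging both promise sets to their $\eta$-neighborhoods in $d_{\rm B}$; we assume that they remain disjoint. An estimator for a continuous function of $\rho$ always solves problems of this kind.

\begin{theorem}[Lifting for small error]\label{thm:error}
Let $\cP$ be a promise problem for $d$-dimensional states, let $n\geq1$ be an integer, and let $k\geq2$ and $0<\eta\leq1$. Put
\begin{equation}\label{eq:B}
B=2+\frac{d^2+k}{\eta^2n}.
\end{equation}
If $\sS_{e^{-k}}(\cP)>n$, then for every $\delta\leq B^{-20k}$,
\[
\sQ_\delta(\cP^\eta)=\Omega\bigl(\min\{n,\sqrt{kn}\}\bigr).
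\]
\end{theorem}

Since $\sS_{e^{-k}}(\cP)\geq\sS(\cP)$, even a bounded-error sample lower bound now yields a query lower bound that grows with $\log(1/\delta)$. The constants in Theorems~\ref{thm:bias}--\ref{thm:error} are absolute. Each of the three bounds is attained up to a constant factor, and the exponent $20k$ cannot be replaced by $o(k)$.

\begin{corollary}[Block-encoded access]
Theorems~\ref{thm:bias}--\ref{thm:error} also hold for algorithms that must work with an arbitrary block-encoding of $\rho$.
\end{corollary}
\begin{proof}
We use the reduction of \cite[Corollary 1.2]{CWZ25}. Two purified queries implement a block-encoding of $\rho$ exactly \cite[Lemma 25]{GSLW19}, so error probabilities are unchanged.
\end{proof}

The simulation behind Theorem~\ref{thm:old} replaces $q$ queries by $n$ samples with additive error $O(q^2/n)$, so it says nothing when $n\ll q^2$. We use a simulation that has no additive error and remains valid down to $n=2q$.

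\begin{theorem}[Exact samplizer]\label{thm:samplizer}
For each $\rho$ there is a distribution over oracles for $\rho$ with the following property. Consider an algorithm making $q\geq1$ queries, and let $p(z|\rho)$ be its probability of outputting $z$, averaged over this distribution.
\begin{enumerate}
\item[(a)] For every $n\geq q$, there is a measurement $\{E_z\}$ such that, for all $\rho$ and $z$,
\[
\tr(E_z\rho^{\otimes n})\geq e^{-8q^2/n}\,p(z|\rho).
\]
\item[(b)] For every $n\geq2q$, there is a Hermitian operator $M$ such that, for all $\rho$,
\[
\tr(M\rho^{\otimes n})=2p(\mathrm{accept}|\rho)-1,\qquad \|M\|\leq e^{16q^2/n}.
\]
\end{enumerate}
\end{theorem}

Several ingredients have precedents. Our hard oracles, and the conversion of samples into copies of a random pure state, are those of \cite{TWZ25}, building on \cite{GZ25}. Reflecting about a state by means of the symmetric subspace goes back to \cite{ARU14,JLS18}; see also \cite{SGSV24}. The idea of saving copies by allowing signed weights appears in virtual density matrix exponentiation \cite{WKHY25}, which is the closest predecessor of part (b), and in \cite{JGYW26}. Part (a) is an analogue of the multiplicative lifting theorems for random oracles \cite{YZ21,CGLS24}. The overhead $e^{O(q^2/n)}$ has the same shape as the Coppersmith--Rivlin inequality, which was used for small-error search in \cite{BCdWZ99}.

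Among recent results, Goldin \cite{Gol26} proves a linear lifting theorem for a large purifying register, without inverse queries. Kayal, Magniez, Sen, and Szab\'o \cite{KMSS26} turn classical moment-matching constructions into query lower bounds for symmetric properties of strings. Bounds of the form $\Omega(\log(1/\delta)/\varepsilon)$ for particular estimation tasks are proved in \cite{MdW23,LW26}. Our theorems allow inverse queries and arbitrary properties of mixed states, and they use the sample lower bound as a black box.

\subsection{Spotlight}

Table~\ref{tab:list} collects the applications. Three points deserve mention.
\begin{enumerate}
\item At small constant precision, the sample complexity of estimating the von Neumann entropy or the trace distance is $\Theta(d^2/\log^4d)$ \cite{Wan26,CGW26a,CGW26b}. Our bound $\Omega(d/\log^{3/2}d)$ is therefore out of reach of Theorem~\ref{thm:old}.
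\item In our small-error bounds, the dependence on $\delta$ multiplies the dependence on $d$. For trace distance at $\delta=e^{-d}$ we obtain $\widetilde\Omega(d^{3/2}/\varepsilon)$. Adding $\log(1/\delta)/\varepsilon$ to the bounded-error bound would give only $\widetilde\Omega(d/\varepsilon)$.
\item Lifting now gives the correct order $rd/\varepsilon$ for tomography of rank-$r$ states, where the quadratic simulation gives $\sqrt{rd}/\varepsilon$.
\end{enumerate}

\begin{table}[!htp]
\centering
\caption{Query lower bounds. Here $L=\ln(1/\delta)\leq d^2$, and $\widetilde\Omega$ hides powers of $\log(d/\varepsilon)$.}\label{tab:list}
\adjustbox{max width=\textwidth}{
\begin{tabular}{lll}
\toprule
Problem & Previous (constant error) & This Paper\\
\midrule
$\ell_1$ distance, $\varepsilon\leq c/\log d$ & $\Omega\bigl(\frac{\sqrt d}{\varepsilon\sqrt{\log(d/\varepsilon)}}\bigr)$ \cite{CWZ25} & $\Omega(\sqrt d/\varepsilon)$, Theorem~\ref{thm:tv}\\ \midrule
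Entropy, trace distance, fidelity, constant $\varepsilon$ & $\Omega(d/\log^2d)$ \cite{Wan26} & $\Omega(d/\log^{3/2}d)$, Theorem~\ref{thm:functionals}\\ \midrule
Trace distance, error $\delta$ & $\widetilde\Omega(d/\varepsilon)$ \cite{Wan26} & $\widetilde\Omega(d\sqrt L/\varepsilon)$, Theorem~\ref{thm:confidence}\\ \midrule
Von Neumann entropy, error $\delta$ & $\widetilde\Omega(d/\sqrt\varepsilon+1/\varepsilon)$ \cite{Wan26} & $\widetilde\Omega(d\sqrt{L/\varepsilon})$, Theorem~\ref{thm:confidence}\\ \midrule
Tomography, success probability $e^{-crd}$ & $\widetilde\Omega(rd/\varepsilon)$ \cite{vACGN23} & $\Omega(rd/\varepsilon)$, Theorem~\ref{thm:tomography}\\
\bottomrule
\end{tabular}}
\end{table}

\subsection{Organization of this paper}

Section~\ref{sec:proofs} proves the lifting theorems and their optimality. Section~\ref{sec:list} derives the bounds in Table~\ref{tab:list}, and Section~\ref{sec:discussion} states what remains open.

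\section{Proofs of the Lifting Theorems}\label{sec:proofs}

\subsection{The hard oracles}

Let $\ket\bot=\ket0_{\mathsf A}\ket0_{\mathsf B}$, and let $\mathsf B'$ be the span of $\ket1,\dots,\ket d$ in $\mathsf B$. Define
\[
\cH=\mathbb C\ket\bot\oplus(\mathsf A\otimes\mathsf B'),\qquad D=\dim\cH=d^2+1.
\]
For a unit vector $\chi\in\cH$, let $U_\chi=I-2\kb\chi\chi$, acting on $\mathsf{AB}$.

Given $\rho$, take a purification in $\mathsf A\otimes\mathsf B'$ and apply a Haar-random unitary to $\mathsf B'$. Call the result $\phi$, and let $\mu_\rho$ be the law of $\chi=(\phi-\bot)/\sqrt2$. Then $U_\chi\ket\bot=\ket\phi$, so $U_\chi$ is an oracle for $\rho$. This is the distribution in Theorem~\ref{thm:samplizer}.

\begin{lemma}[{\cite[Lemmas 2.3 and 2.11]{TWZ25}}]\label{lem:purify}
For every $n$ there is a quantum channel $\Phi_n$ such that, for all $\rho$,
\[
\Phi_n(\rho^{\otimes n})=\E_{\chi\sim\mu_\rho}\,\kb\chi\chi^{\otimes n}.
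\]
\end{lemma}

The cited lemmas produce a uniformly random relative phase between $\bot$ and $\phi$. The Haar-random unitary absorbs this phase.

Since $U_\chi=U_\chi^\dag$, after deferring measurements we can write the final state of a $q$-query algorithm as
\begin{equation}\label{eq:circuit}
\ket{a(\chi)}=V_qC_\chi V_{q-1}\cdots V_1C_\chi V_0\ket0,\qquad C_\chi=\kb00\otimes I+\kb11\otimes U_\chi.
\end{equation}
The unitaries $V_i$ are fixed, and the output is obtained by a projective measurement $\{\Pi_z\}$. An algorithm without queries needs no samples, so we assume $q\geq1$ throughout.

\subsection{The exact samplizer}

A slightly non-unitary version of the reflection about the symmetric subspace reproduces $U_\chi$ exactly.

\begin{lemma}\label{lem:reflection}
For every $m\geq1$ there is an operator $R_m$ on $\cH^{\otimes m}\otimes\mathsf{AB}$ with $\|R_m\|\leq1+2/m$ such that, for all unit $\chi\in\cH$,
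\[
(\bra\chi^{\otimes m}\otimes I)\,R_m\,(\ket\chi^{\otimes m}\otimes I)=U_\chi.
\]
\end{lemma}
\begin{proof}
Let $\Pi$ project onto the symmetric subspace of $(\mathsf{AB})^{\otimes(m+1)}$. It is the average of all permutations of the factors. Sandwiched between $\bra\chi^{\otimes m}$ and $\ket\chi^{\otimes m}$, a permutation becomes $I$ if it fixes the last factor, and $\kb\chi\chi$ otherwise. Thus $\Pi$ becomes $(I+m\kb\chi\chi)/(m+1)$. The operator
\[
\Bigl(1+\frac2m\Bigr)(I-\Pi)-\Pi=\Bigl(1+\frac2m\Bigr)I-\frac{2(m+1)}m\,\Pi
\]
has norm at most $1+2/m$, and it becomes $I-2\kb\chi\chi$. Let $R_m$ be its compression to $\cH^{\otimes m}\otimes\mathsf{AB}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samplizer}]
(a) Among $n$ copies of $\cH$, choose $q$ disjoint blocks of size $m=\lfloor n/q\rfloor\geq n/(2q)$. In \eqref{eq:circuit}, replace the $i$th query by $\kb00\otimes I+\kb11\otimes R_m$, where $R_m$ uses the $i$th block. This defines a linear map $K$ from $\cH^{\otimes n}$ to the tensor product of $\cH^{\otimes n}$ and the space of the algorithm. Because the blocks are disjoint,
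\[
(\bra\chi^{\otimes n}\otimes I)K\ket\chi^{\otimes n}=\ket{a(\chi)},\qquad \|K\|\leq(1+2/m)^q\leq e^{4q^2/n}.
\]
The positive operators $E'_z=e^{-8q^2/n}K^\dag(I\otimes\Pi_z)K$ sum to at most $I$. Since $I\geq\kb\chi\chi^{\otimes n}$,
\[
\bra\chi^{\otimes n}E'_z\ket\chi^{\otimes n}\geq e^{-8q^2/n}\|\Pi_za(\chi)\|^2.
\]
Add the remainder $I-\sum_zE'_z$ to any one outcome. Applying $\Phi_n$ and then this measurement proves (a).

(b) The number $\bra{a(\chi)}(2\Pi_{\rm accept}-I)\ket{a(\chi)}$ is a matrix entry of a product of fixed unitaries and $2q$ factors $C_\chi$. Make the same replacement, now with $2q$ blocks of size $m=\lfloor n/(2q)\rfloor\geq n/(4q)$. We get an operator $M'$ on $\cH^{\otimes n}$ with
\begin{equation}\label{eq:pure}
\bra\chi^{\otimes n}M'\ket\chi^{\otimes n}=2\|\Pi_{\rm accept}\,a(\chi)\|^2-1,\qquad\|M'\|\leq(1+2/m)^{2q}\leq e^{16q^2/n}.
\end{equation}
Both properties survive replacing $M'$ by its Hermitian part. Take $M=\Phi_n^\dag(M')$. The map $\Phi_n^\dag$ is positive and unital, so $\|M\|\leq\|M'\|$.
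\end{proof}

\subsection{Small bias and small success probability}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Let $q=\sQ(\cP)$, and suppose that $q\leq\min\{n/2,\sqrt{kn/160}\}$. Theorem~\ref{thm:samplizer}(b) gives $M$ with $\|M\|\leq e^{k/10}$. The test with acceptance operator $(I+e^{-k/10}M)/2$ is correct on every promised state with probability at least
\[
\frac12+\frac{e^{-k/10}}6\geq\frac12+e^{-k},
\]
where we used $k\geq2$. This contradicts the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
Suppose that $q\leq\min\{n,\sqrt{kn/8}\}$ queries achieve success probability $e^{-k}$. Summing Theorem~\ref{thm:samplizer}(a) over the valid outputs gives an $n$-sample algorithm with success probability at least $e^{-2k}$, a contradiction.
\end{proof}

In applications, the hard distributions need to satisfy the promise only with constant probability.

\begin{corollary}\label{cor:priors}
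Let $\pi_0,\pi_1$ be distributions over states that put mass at least $0.99$ on $\cP^{\rm no}$ and $\cP^{\rm yes}$, respectively. If $k\geq2$ and
\[
\TD\bigl(\E_{\pi_0}\rho^{\otimes n},\E_{\pi_1}\rho^{\otimes n}\bigr)\leq e^{-k},
\]
then $\sQ(\cP)=\Omega(\min\{n,\sqrt{kn}\})$.
\end{corollary}
\begin{proof}
The average acceptance probabilities of a $q$-query tester under $\pi_1$ and $\pi_0$ differ by at least $2\cdot0.99\cdot\frac23-1>\frac14$. If $n\geq2q$, Theorem~\ref{thm:samplizer}(b) bounds this difference by $e^{16q^2/n-k}$. Hence $16q^2/n\geq k-\ln4\geq k/4$.
\end{proof}

\subsection{Small error}

Rescaling the observable of Theorem~\ref{thm:samplizer}(b) gives only a small bias. To get small error, we construct an observable whose outcome is concentrated near the correct answer, although its norm may be large. We expand its second moment into levels. The small error of the algorithm controls the low levels, and its number of queries controls the high levels.

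\subsubsection{A formula for the second moment}

Let $\cF_n$ be the space of functions on unit vectors of $\cH$ that have the form
\[
G(\chi)=\bra\chi^{\otimes n}G_n\ket\chi^{\otimes n}
\]
for an operator $G_n$ on $\Sym^n(\cH)$. By polarization, $G$ determines $G_n$ (see \cite{Har13}). In particular, $G_n$ is Hermitian if $G$ is real. If $m\leq n$ and $G\in\cF_m$, then $G\in\cF_n$, and $G_n$ is the compression of $G_m\otimes I$ to the symmetric subspace.

The next lemma is a pure-state form of the Hoeffding decomposition of U-statistics; compare \cite{GB10}.

\begin{lemma}\label{lem:levels}
Let $G\in\cF_n$ be real and fix a unit vector $\chi$. Define $\tau_j\in\Sym^j(\chi^\perp)$ by
\begin{equation}\label{eq:tau}
\bra\chi^{\otimes n}G_n\ket{\chi+v}^{\otimes n}=\sum_{j\geq0}\langle\tau_j|v^{\otimes j}\rangle\qquad\text{for all }v\in\chi^\perp.
\end{equation}
The vectors $\tau_j$ are the same for all $n$ such that $G\in\cF_n$. They vanish for $j>n$, and
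\[
\|G_n\chi^{\otimes n}\|^2=\sum_{j=0}^n\frac{\|\tau_j\|^2}{\binom nj}.
\]
\end{lemma}
\begin{proof}
Since $\langle\chi|\chi+v\rangle=1$, passing from $G_m$ to $G_m\otimes I$ does not change the left side of \eqref{eq:tau}. This proves independence of $n$.

Sorting tensors by their number of factors in $\chi^\perp$ gives an orthogonal decomposition
\begin{equation}\label{eq:decomp}
\Sym^n(\cH)=\bigoplus_{j=0}^n\iota_j\Sym^j(\chi^\perp),\qquad(\chi+v)^{\otimes n}=\sum_{j=0}^n\binom nj^{1/2}\iota_j(v^{\otimes j}),
\end{equation}
where the maps $\iota_j$ are isometries. As $G_n$ is Hermitian, $\tau_j=\binom nj^{1/2}\iota_j^\dag G_n\chi^{\otimes n}$. The formula follows by summing the squared norms of the components of $G_n\chi^{\otimes n}$.
\end{proof}

\subsubsection{Smoothing the acceptance probability}

Let $f(\chi)=\|\Pi_{\rm accept}\,a(\chi)\|^2$ for a $q$-query algorithm. For $N\geq1$, write $D_N=\dim\Sym^N(\cH)=\binom{N+D-1}{D-1}$. For the uniform probability measure $d\xi$ on unit vectors, $D_N\int\kb\xi\xi^{\otimes N}d\xi$ is the identity on $\Sym^N(\cH)$ \cite{Har13}. Define
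\begin{equation}\label{eq:smooth}
G(\chi)=\E_{\xi|\chi}f(\xi):=D_N\int f(\xi)\,|\langle\xi|\chi\rangle|^{2N}d\xi.
\end{equation}
This is the acceptance probability when one estimates $\chi$ from $N$ copies by Hayashi's measurement \cite{Hay98} and runs the algorithm on the estimate. Thus $G\in\cF_N$ and $0\leq G_N\leq I$.

Although $N$ may be much larger than $q^2$, the function $G$ obeys bounds that depend only on $q$.

\begin{lemma}\label{lem:smooth}
For every $N$, the function $G$ in \eqref{eq:smooth} belongs to $\cF_{2q}$. At every unit vector $\chi$, its coefficients satisfy $\|\tau_j\|\leq\binom{4q}j$ for all $j$.
\end{lemma}
\begin{proof}
Write $P=\kb\chi\chi$.

\emph{Degree.} By \eqref{eq:pure}, $f\in\cF_{2q}$. Hence $G(\chi)=\tr(f_{2q}\,\omega_\chi)$, where $\omega_\chi=\E_{\xi|\chi}\kb\xi\xi^{\otimes2q}$. The operator $\omega_\chi$ commutes with $W^{\otimes2q}$ for every unitary $W$ that fixes $\chi$. The summands in \eqref{eq:decomp} are irreducible and pairwise inequivalent for this group. Schur's lemma therefore gives, on $\Sym^{2q}(\cH)$,
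\[
\omega_\chi=\sum_{j=0}^{2q}c_j\sum_{J\subseteq[2q],\,|J|=j}(I-P)^{\otimes J}\otimes P^{\otimes[2q]\setminus J}.
\]
The scalars $c_j$ do not depend on $\chi$, because the kernel in \eqref{eq:smooth} is unitarily invariant. Writing $I-P=(\tr P)I-P$ shows that $G(\chi)$ is a linear function of $P^{\otimes2q}$. Thus $G\in\cF_{2q}$.

\emph{Analytic continuation.} For any operator $X$ on $\cH$, extended by zero to $\mathsf{AB}$, let $C(X)=I-2\kb11\otimes X$. Define the polynomial
\[
\hat f(X)=\bra0V_0^\dag C(X)V_1^\dag\cdots C(X)V_q^\dag\,\Pi_{\rm accept}\,V_qC(X)\cdots V_1C(X)V_0\ket0.
\]
Then $f(\xi)=\hat f(\kb\xi\xi)$. For unitary $W$ on $\cH$ we have $G(W\chi)=\E_{\xi|\chi}f(W\xi)$, that is,
\begin{equation}\label{eq:covariance}
\tr\bigl(G_{2q}(WPW^{-1})^{\otimes2q}\bigr)=\E_{\xi|\chi}\,\hat f\bigl(W\kb\xi\xi W^{-1}\bigr).
\end{equation}
Put $W=e^Z$. Both sides are entire functions of the matrix $Z$, and they agree when $Z$ is anti-Hermitian. They therefore agree for all $Z$.

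Choose $Z=\kb v\chi$ with $v\in\chi^\perp$. Then $Z^2=0$, so $W^{\pm1}=I\pm\kb v\chi$ and $WPW^{-1}=\kb{\chi+v}\chi$. The left side of \eqref{eq:covariance} is now the polynomial \eqref{eq:tau}.

\emph{Coefficients.} On the right side of \eqref{eq:covariance}, each of the $2q$ queries has become
\[
(I+\kb v\chi)\,C_\xi\,(I-\kb v\chi),
\]
with $\kb v\chi$ acting on $\mathsf{AB}$. For fixed $\xi$, the part of degree $j$ in $v$ is therefore a sum of $\binom{4q}j$ terms of the form
\[
\pm\bra0A_0\,(\kb v\chi)\,A_1\cdots(\kb v\chi)\,A_j\ket0.
\]
Here the $A_i$ have norm at most $1$ and do not depend on $v$. Introduce a separate auxiliary register for each of the $j$ occurrences of $\kb v\chi$, and use
\[
\kb v\chi=(\bra\chi_{\rm aux}\otimes I)\,\mathrm{SWAP}\,(\ket v_{\rm aux}\otimes I).
\]
The term becomes $(\bra\chi^{\otimes j}\otimes\bra0)\,A\,(\ket v^{\otimes j}\otimes\ket0)$, where $\|A\|\leq1$ and $A$ does not depend on $v$. It thus equals $\langle t|v^{\otimes j}\rangle$ for a vector $t$ with $\|t\|\leq1$. We may project $t$ onto $\Sym^j(\chi^\perp)$ without changing this value or increasing its norm. Summing the terms and averaging over $\xi$ gives $\|\tau_j\|\leq\binom{4q}j$.
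\end{proof}

\subsubsection{The tester}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
It suffices to treat $\delta=B^{-20k}$. Let $L=\ln(1/\delta)=20k\ln B$. Suppose that a $q$-query algorithm solves $\cP^\eta$ with error $\delta$, and that
\begin{equation}\label{eq:assume}
n\geq\max\{2q,\;16e^6q^2/k\}.
\end{equation}
We construct an $n$-sample tester for $\cP$ with error at most $e^{-k}$. This contradicts the hypothesis, so \eqref{eq:assume} fails and the theorem follows.

Let $N$ be the least even integer with $N\geq8(D+L)/\eta^2$, and define $G$ by \eqref{eq:smooth}. By Lemma~\ref{lem:smooth}, $G\in\cF_n$. The tester applies $\Phi_n$, measures the observable $G_n$, and accepts if the outcome is at least $1/2$. Fix $\rho\in\cP^{\rm no}$ and $\chi$ in the support of $\mu_\rho$.

\emph{Step 1: $G(\chi)\leq2\delta$.} If $|\langle\xi|\chi\rangle|^2\geq1-\eta^2/4$, then
\[
\|U_\xi-U_\chi\|=2\sqrt{1-|\langle\xi|\chi\rangle|^2}\leq\eta.
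\]
By Uhlmann's theorem, $U_\xi$ is then an oracle for a state within Bures distance $\eta$ of $\rho$, so $f(\xi)\leq\delta$. The remaining vectors $\xi$ have total weight in \eqref{eq:smooth} at most
\[
D_N\Bigl(1-\frac{\eta^2}4\Bigr)^{N/2}\int|\langle\xi|\chi\rangle|^Nd\xi
=\frac{D_N}{D_{N/2}}\Bigl(1-\frac{\eta^2}4\Bigr)^{N/2}
\leq2^De^{-N\eta^2/8}\leq\delta.
\]

\emph{Step 2: low levels.} Since $0\leq G_N\leq I$, Lemma~\ref{lem:levels} with $N$ copies gives
\[
\sum_{j=0}^N\frac{\|\tau_j\|^2}{\binom Nj}=\|G_N\chi^{\otimes N}\|^2\leq G(\chi)\leq2\delta.
\]
Also $\tau_j=0$ for $j>N$, and $\binom Nj/\binom nj\leq(eN/n)^j$ for $j\leq n$. Therefore
\[
\sum_{j\leq\min\{k,n\}}\frac{\|\tau_j\|^2}{\binom nj}\leq2\delta\Bigl(1+\frac{eN}n\Bigr)^k.
\]
We have $N\leq10(D+L)/\eta^2$ and $D+L\leq20(d^2+k)\ln B$. Hence $N/n\leq200B\ln B\leq200B^2/e$. The last sum is thus at most $2(201B^{-18})^k$, which is at most $2e^{-4k}$ because $B\geq2$.

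\emph{Step 3: high levels.} For $k<j\leq n$, Lemma~\ref{lem:smooth} and \eqref{eq:assume} give
\[
\frac{\|\tau_j\|^2}{\binom nj}\leq\Bigl(\frac{4eq}j\Bigr)^{2j}\Bigl(\frac jn\Bigr)^j=\Bigl(\frac{16e^2q^2}{jn}\Bigr)^j\leq e^{-4j}.
\]
These terms sum to at most $2e^{-4k}$.

Lemma~\ref{lem:levels} with $n$ copies now yields $\|G_n\chi^{\otimes n}\|^2\leq4e^{-4k}$. This is the second moment of the measured outcome. By Markov's inequality, the tester accepts $\chi^{\otimes n}$ with probability at most $16e^{-4k}\leq e^{-k}$. Averaging over $\chi\sim\mu_\rho$ bounds the error on $\rho$.

For $\rho\in\cP^{\rm yes}$, apply the same argument to the algorithm with its answer negated. Its smoothed acceptance probability is $1-G$, and the corresponding observable is $I-G_n$.
\end{proof}

\subsection{Optimality}

\begin{proposition}\label{prop:opt}
\leavevmode
\begin{enumerate}
\item[(a)] For all integers $2\leq k\leq n$, there are problems $\cP$ and $\cR$ that satisfy the hypotheses of Theorems~\ref{thm:bias} and~\ref{thm:search}, respectively, and can be solved exactly with $O(\sqrt{kn})$ queries. Moreover, $\sS(\cP)=O(n\log k)$.
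\item[(b)] There is a constant $c>0$ such that, for every large integer $t$, some qubit problem $\cP$ with $\sQ_0(\cP)=O(t)$ has the following property. For all $k\geq2$ and $0<\eta\leq c/t$, there is $n=\Theta(kt^2)$ such that $\sS_{e^{-k}}(\cP)>n$ and, with $B$ as in \eqref{eq:B},
\[
\sQ_{B^{-m}}(\cP^\eta)=O(mt)\qquad\text{for every integer }m\geq1.
\]
\end{enumerate}
\end{proposition}

In (b) we have $\sqrt{kn}=\Theta(kt)$. The choice $m=\lceil20k\rceil$ matches Theorem~\ref{thm:error}, and the choice $m=o(k)$ shows that its exponent has the right order.

\begin{proof}
(a) Let $m=5k$ and $p=k/n$. For $x\in\{0,1\}^m$, consider the distribution that gives mass $p/m$ to each pair $(i,x_i)$ and mass $1-p$ to a blank symbol. View it as a diagonal state. Problem $\cR$ asks for $x$, and problem $\cP$ asks for its parity.

Let $x$ be uniform, and let $H$ be the number of nonblank symbols among $n$ samples. Then
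\[
\E\,2^{H-m}=2^{-m}(1+p)^n\leq2^{-5k}e^k<e^{-2k}.
\]
The left side bounds the probability of guessing $x$. It also bounds $\Pr[H\geq m]$, and the parity is uniform given the samples when $H<m$. Both hypotheses follow. Coupon collecting gives $\sS(\cP)=O((m/p)\log m)=O(n\log k)$.

When $j$ bits of $x$ are still unknown, their indices have total mass exactly $pj/m$. Exact amplitude amplification \cite{BHMT02} reveals one of these bits with $O(\sqrt{m/(pj)})$ queries. The sum over $j$ is $O(m/\sqrt p)=O(\sqrt{kn})$.

(b) Let $\rho_\theta=\operatorname{diag}(\cos^2\theta,\sin^2\theta)$ and $\theta_0=\pi/(4t+2)$. Take $\cP=(\{\rho_{\theta_0}\},\{\rho_0\})$. The two error probabilities of any $n$-sample test sum to at least $\cos^{2n}\theta_0$. This exceeds $2e^{-k}$ for a suitable $n=\Theta(kt^2)$.

If $\bra1\rho\ket1=\sin^2\theta'$ with $\theta'\in[0,\pi/2]$, then $t$ rounds of amplitude amplification accept with probability $\sin^2((2t+1)\theta')$. This solves $\cP$ exactly. Suppose now that $d_{\rm B}(\rho,\rho_\theta)\leq\eta$ for some $\theta\in\{0,\theta_0\}$. Monotonicity of fidelity gives $|\theta'-\theta|\leq2\eta$, so one run errs with probability at most $(6t\eta)^2$. The majority of $4m$ runs errs with probability at most $(12t\eta)^{4m}$. Since $B=O((t\eta)^{-2})$, this is at most $B^{-m}$ when $c$ is small enough.
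\end{proof}

\section{List of Quantum Query Lower Bounds}\label{sec:list}

Throughout this section, $d$ is sufficiently large and $\varepsilon$ is below a sufficiently small constant.

\subsection{For classical properties}

A distribution is accessed through an oracle for the corresponding diagonal state.

\begin{problem}[$\ell_1$ distance estimation]
For distributions $P,Q$ on $d$ points, output $\|P-Q\|_1$ up to additive error $\varepsilon$.
\end{problem}

Theorem~\ref{thm:old} gives $\Omega(\sqrt d/(\varepsilon\sqrt{\log(d/\varepsilon)}))$ for this problem \cite{CWZ25}. For the related task of image size testing at constant precision, \cite{KMSS26} obtains a bound without logarithmic loss. We remove the logarithm at small precision, using the usual moment-matching instances.

\begin{theorem}\label{thm:tv}
There is a constant $c>0$ such that, for $\varepsilon\leq c/\log d$, estimating the $\ell_1$ distance requires $\Omega(\sqrt d/\varepsilon)$ queries.
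\end{theorem}
\begin{proof}
Let $K=2\lceil\ln d\rceil$ and $m=\lfloor d/2\rfloor$. There are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose first $K$ moments agree and for which $\E_{\nu_1}|X|-\E_{\nu_0}|X|\geq c_0/K$, where $c_0>0$ is absolute \cite{CL11}. Put $a=6\varepsilon K/c_0$, which is at most $1$ for small $c$.

Under $\pi_b$, draw $X_1,\dots,X_m$ independently from $\nu_b$ and set $P(i,\pm)=(1\pm aX_i)/(2m)$. Let $Q$ be uniform on these $2m$ points. Then $\|P-Q\|_1=\frac am\sum_i|X_i|$. Its means under $\pi_0$ and $\pi_1$ differ by at least $6\varepsilon$. Its standard deviation is at most $a/\sqrt m=o(\varepsilon)$, so it lies within $\varepsilon$ of its mean with probability at least $0.99$. An estimator distinguishes the two resulting intervals.

Take $n=\lfloor mK/(e^3a^2)\rfloor$ samples and condition on their first coordinates, whose law does not depend on $b$. Suppose that $i$ occurs $n_i$ times. Under each prior, the sign strings belonging to different $i$ are independent. The density of the $i$th string $s$ with respect to uniform signs is $\E_{\nu_b}\prod_l(1+aXs_l)$. By moment matching and Parseval's identity, the two laws of this string have total variation distance at most
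\[
\Bigl(\sum_{j>K}\binom{n_i}ja^{2j}\Bigr)^{1/2}.
\]
For $j>K$, we have $\E\binom{n_i}ja^{2j}=\binom nj(a^2/m)^j\leq e^{-2j}$. Jensen's inequality and summation over $i$ bound the total distance by $me^{-K}\leq1/d$. Corollary~\ref{cor:priors} applies with $k=\ln d$ and $n=\Theta(d/(\varepsilon^2\log d))$, and gives the claim.
\end{proof}

\subsection{For quantum properties}

\begin{problem}[Entropy and closeness estimation]
For a $d$-dimensional state $\rho$, output $g(\rho)$ up to additive error $\varepsilon$, where $g(\rho)$ is $-\tr(\rho\ln\rho)$, $\TD(\rho,I/d)$, or $\mathrm F(\rho,I/d)$.
\end{problem}

Lower bounds for the last two functions also apply when both states are unknown.

\subsubsection{Bounded error}

At constant precision, Wang \cite{Wan26} proved a lower bound of $\Omega(d^2/\log^4d)$ samples for all three tasks, and deduced $\Omega(d/\log^2d)$ queries. The hard instances in that work have polynomially small bias.

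\begin{lemma}[{\cite[Theorem 1.1, as applied in Theorems 1.2, 1.5 and 1.7]{Wan26}}]\label{lem:wang}
For each of the three functions $g$, there are constants $c,\varepsilon_0>0$ such that the following holds for large $d$. There are distributions $\pi_0,\pi_1$ over states, and intervals $I_0,I_1$ at distance greater than $2\varepsilon_0$, with $\Pr_{\pi_b}[g(\rho)\in I_b]\geq0.99$ and
\[
\TD\bigl(\E_{\pi_0}\rho^{\otimes n},\E_{\pi_1}\rho^{\otimes n}\bigr)\leq d^{-c}\qquad\text{for }n\leq cd^2/\log^4d.
\]
\end{lemma}

\begin{theorem}\label{thm:functionals}
Estimating the von Neumann entropy, the trace distance, or the fidelity to a sufficiently small constant precision requires $\Omega(d/\log^{3/2}d)$ queries.
\end{theorem}
\begin{proof}
An estimator with precision $\varepsilon_0$ distinguishes $g(\rho)\in I_0$ from $g(\rho)\in I_1$. Apply Corollary~\ref{cor:priors} to Lemma~\ref{lem:wang}, with $k=c\ln d$.
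\end{proof}

\subsubsection{Small error}

We first state Theorem~\ref{thm:error} in a form suited to estimation.

\begin{corollary}\label{cor:estimation}
Let $g$ map $d$-dimensional states to $[0,R]$. Suppose that $|g(\rho)-g(\sigma)|\leq\varepsilon$ whenever $\TD(\rho,\sigma)\leq\eta$, where $0<\eta\leq1$. Let $s$ be the bounded-error sample complexity of estimating $g$ to precision $8\varepsilon$. For $e^{-d^2}\leq\delta\leq1/3$, estimating $g$ to precision $\varepsilon$ with failure probability $\delta$ requires
\[
\widetilde\Omega\bigl(\min\{s,\sqrt{s\log(1/\delta)}\}\bigr)
\]
queries, where the hidden factors are polylogarithmic in $d/\eta$ and $R/\varepsilon$.
\end{corollary}
\begin{proof}
Let $\cP_t$ be the problem of distinguishing $g(\rho)\leq t$ from $g(\rho)\geq t+5\varepsilon$. We reduce estimation to these problems by interval search, as in \cite{CWZ25}. If $g(\rho)$ is known to lie in an interval of length at least $15\varepsilon$, one test with a centered gap shrinks the interval to at most $2/3$ of its length. So $O(\log(R/\varepsilon))$ amplified tests estimate $g$ to precision $8\varepsilon$. Hence $\sS(\cP_t)=\widetilde\Omega(s)$ for some $t$.

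An estimator with precision $\varepsilon$ solves $\cP_t^\eta$, because the values of $g$ on the two enlarged sets are at least $3\varepsilon$ apart. Put
\[
k=\frac{\ln(1/\delta)}{20\ln(2+2d^2/\eta^2)}\leq d^2.
\]
If $k<2$ or $\sS(\cP_t)\leq1$, Theorem~\ref{thm:old} already gives the claim. Otherwise take $n=\sS(\cP_t)-1$. Then $\sS_{e^{-k}}(\cP_t)>n$ and $B\leq2+2d^2/\eta^2$, so $\delta\leq B^{-20k}$. Theorem~\ref{thm:error} completes the proof.
\end{proof}

\begin{theorem}\label{thm:confidence}
Let $e^{-d^2}\leq\delta\leq1/3$. At precision $\varepsilon$ and failure probability $\delta$, trace distance estimation and von Neumann entropy estimation require, respectively,
\[
\widetilde\Omega\Bigl(\frac{d\sqrt{\log(1/\delta)}}\varepsilon\Bigr)\qquad\text{and}\qquad\widetilde\Omega\Bigl(\frac{d\sqrt{\log(1/\delta)}}{\sqrt\varepsilon}\Bigr)
\]
queries.
\end{theorem}
\begin{proof}
Estimating $\TD(\rho,I/d)$ requires $\widetilde\Omega(d^2/\varepsilon^2)$ samples, and estimating the entropy requires $\widetilde\Omega(d^2/\varepsilon)$ samples \cite[Theorems 1.5 and 1.2]{Wan26}. Apply Corollary~\ref{cor:estimation}. For trace distance take $\eta=\varepsilon$. For entropy, the Fannes--Audenaert inequality \cite{Aud07} allows $\eta=\Theta(\varepsilon/\log(d/\varepsilon))$. Since $\ln(1/\delta)\leq d^2$, both terms of the minimum are at least the stated bounds.
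\end{proof}

\subsection{Other quantum tasks}

\begin{problem}[Tomography]
For a $d$-dimensional state $\rho$ of rank at most $r$, output a description of a state within trace distance $\varepsilon$ of $\rho$.
\end{problem}

The bounded-error query complexity is $\widetilde\Theta(rd/\varepsilon)$ \cite{vACGN23}, and $O(rd/\varepsilon^2)$ samples suffice \cite{OW16}. Theorem~\ref{thm:search} derives the query lower bound from a packing argument, even when the success probability is exponentially small.

\begin{theorem}\label{thm:tomography}
There is a constant $c>0$ such that tomography with success probability $e^{-crd}$ requires $\Omega(rd/\varepsilon)$ queries.
\end{theorem}
\begin{proof}
We may assume $r\leq d/2$. Let $M=r(d-r)$. For an absolute constant $C$, at least half of the $(d-r)\times r$ sign matrices have operator norm at most $C\sqrt{d-r}$ \cite[Theorem 4.4.5]{Ver18}. By Hoeffding's inequality and greedy selection, they contain a set $\mathcal X$ of size at least $e^{M/8}/2$ with pairwise Hamming distances at least $M/4$.

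For $X\in\mathcal X$ and $0<a\leq1/2$, define
\[
Y_X=\begin{pmatrix}\sqrt{(1-a^2)/r}\;I_r\\ aX/\sqrt M\end{pmatrix},\qquad\rho_X=Y_XY_X^\dag.
\]
Looking at the lower left block and using $\|Z\|_1\geq\|Z\|_2^2/\|Z\|$, we get, for $X\neq X'$,
\[
\|\rho_X-\rho_{X'}\|_1\geq\frac{a\sqrt{1-a^2}}{\sqrt{rM}}\cdot\frac M{2C\sqrt{d-r}}=\frac{a\sqrt{1-a^2}}{2C}.
\]
For a suitable $a=\Theta(\varepsilon)$, tomography therefore solves the search problem of identifying $X$.

Viewed as a vector, $Y_X$ is a purification $y_X=\sqrt{1-a^2}\,u+a\,w_X$ of $\rho_X$. Here $u$ is fixed, and $w_X$ is a unit vector in a fixed $M$-dimensional space orthogonal to $u$. Put $n=\lfloor M/(200a^2)\rfloor$ and $\ell=\lfloor M/100\rfloor$. Let $\Pi$ project onto the symmetric tensors that have at most $\ell$ factors in that space and all other factors equal to $u$. Then
\[
\tr\Pi\leq\binom{M+\ell}\ell\leq(101e)^{M/100}\leq e^{M/16},
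\]
and
\[
\|(I-\Pi)y_X^{\otimes n}\|^2=\Pr[\mathrm{Bin}(n,a^2)>\ell]\leq2^{-M/100}e^{na^2}\leq e^{-M/600}.
\]
For any measurement $\{E_X\}$, we have
\[
\bra{y_X}^{\otimes n}E_X\ket{y_X}^{\otimes n}\leq2\tr(\Pi E_X)+2\|(I-\Pi)y_X^{\otimes n}\|^2.
\]
Averaging over $X$ bounds the success probability by $4e^{-M/16}+2e^{-M/600}$, which is less than $e^{-M/1000}$ for large $M$. The same bound holds for copies of $\rho_X$. Theorem~\ref{thm:search} with $k=M/2000$ gives $\Omega(M/a)=\Omega(rd/\varepsilon)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The loss in sample-to-query lifting is governed by the exponent $q^2/n$, and the square-root bound corresponds to keeping this exponent constant. Our results concern numbers of samples and queries; we make no claim about running time. We close with three questions.

\begin{enumerate}
\item Can the dimension be removed from Theorem~\ref{thm:error}?

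Proposition~\ref{prop:opt}(b) shows that the term $k/(\eta^2n)$ in $B$ is needed. The term $d^2/(\eta^2n)$ comes from our use of state estimation in \eqref{eq:smooth}, and we do not know whether it is necessary.

\item Does tolerance alone improve the bounded-error theorem?

Theorems~\ref{thm:tv} and~\ref{thm:functionals} gain a factor $\sqrt{\log d}$ because their hard instances have small bias. It would be interesting to decide whether every promise problem satisfies
\[
\sQ(\cP^\eta)=\Omega\Bigl(\sqrt{\sS(\cP)\log\bigl(2+\eta^2\sS(\cP)\bigr)}\Bigr).
\]

\item Do von Neumann entropy, trace distance, and fidelity estimation require $\Omega(d)$ queries?

In \cite{CWZ25}, this bound was derived from a conjectured sample lower bound of $\Omega(d^2)$. That conjecture has since been refuted \cite{CGW26a,CGW26b}. Theorem~\ref{thm:functionals} leaves a gap of $\log^{3/2}d$ to the linear bound.
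\end{enumerate}

\end{document}
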